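# Iterating a Scalable Defeasible Logic to Test Decisiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defeasible logic $DL(\partial_{||})$ scales to large sets of facts because it never needs to prove that a literal fails. Maher showed that its positive conclusions are valid in the conventional logic $DL(\partial)$ whenever the theory is $\partial$-decisive. We ask whether an implementation of $DL(\partial_{||})$ can check this hypothesis itself, if we may rewrite the rules and run it several times. We consider function-free, constant-free rules with a bounded number of variables, applied to facts over $n$ unordered constants. If no predicate is both conflicted and looping, then $O(\log\log n)$ runs on rule bases of bounded size test decisiveness and compute all conclusions of $DL(\partial)$. For one such theory, with three rules, $\Omega(\log\log n)$ runs are necessary. We also determine how this number falls as the rule bases grow. It follows that finite failure for a single Datalog rule need not be expressible in stratified Datalog.

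**Keywords:** defeasible logics · decisiveness · finite failure · stratified Datalog

## 1 Introduction

Conventional defeasible logics such as $DL(\partial)$ [2,4] dismiss an opposing rule by proving that its body fails. With first-order rules these proofs of failure are a bottleneck, and $DL(\partial_{||})$ was designed to avoid them [12]. Maher [10] proposed using it to help compute the conventional logics. He showed that it agrees with $DL(\partial)$ when no conflict depends on another conflict or on a loop, and that it under-approximates $DL(\partial)$ on $\partial$-decisive theories. He also called for better tests of decisiveness, and for transformations and decompositions that would bring more theories within its reach.

When the rules contain a loop, decisiveness depends on the facts. A test of decisiveness must then process the very data that made the scalable logic necessary. So it is natural to ask whether $DL(\partial_{||})$ can perform the test, and supply any conclusions it has missed. We allow any rewriting of the rules that does not inspect the facts, and we allow the conclusions of one run to be the facts of the next. How many runs are needed?

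Let $n$ be the number of constants in the facts. Assume that rules have a bounded number of variables and that no order on the constants is available. We prove the following.

- If no predicate is both conflicted and looping, then $O(\log\log n)$ runs of bounded size compute every conclusion of $DL(\partial)$ and test decisiveness. Conflicts may depend on other conflicts and on loops.
- For a three-rule theory of this kind, $\Omega(\log\log n)$ runs of bounded size are necessary for either task.
- More generally, if each run may have size $s$, where $s\le n$ and both $s$ and the bound on variables exceed fixed thresholds, that theory needs $\Theta(1+\log\log_s n)$ runs. Thus a constant number of runs requires rule bases of size $n^{\Omega(1)}$.

The lower bound is the main result, and at heart it concerns stratified Datalog. Decisiveness of our three-rule theory is the satisfiability problem for constraints $x>\min(y,z)$. Bodirsky and Kára [5] showed that Datalog cannot solve this problem. Bodirsky and Rydval [6] expressed it in fixed-point logic. This reproves the theorem of Dawar and Kreutzer [7] that some homomorphism-closed fixed-point query lies outside Datalog. We show that no fixed number of strata of negation solves the problem, and we find the order of growth of the number required.

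Kolaitis [9] separated stratified Datalog from fixed-point logic using a game that needs unboundedly many quantifier alternations. That argument cannot apply here, because unsatisfiability of the constraints is an infinite conjunction of existential positive sentences in three variables. We keep the idea of nested gadgets, but replace the counting of alternations by surgery on derivations.

Section 2 recalls the logics and defines computations with several runs. Section 3 presents the three-rule theory. Section 4 proves the upper bound and Section 5 the lower bound.

## 2 Defeasible Logics

### 2.1 Defeasible Theories

A *rule base* $\mathcal R=(R,>)$ is a finite set of strict rules ($\rightarrow$), defeasible rules ($\Rightarrow$) and defeaters ($\leadsto$), with an acyclic superiority relation. Rules contain no function symbols and no constants. A *fact base* $F$ is a finite set of ground literals. Together they form a defeasible theory $(F,\mathcal R)$. Each rule stands for its instances over the constants of $F$, and instances inherit superiority from their rules.

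The complement of a literal $q$ is ${\sim}q$. We write $R[q]$ for the instances with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are not defeaters.

We apply the terminology of [10] to predicates. A predicate is *conflicted* if it occurs unnegated in the head of one rule and negated in the head of another. The predicate in the head of a rule *depends* on those in the body, regardless of sign, and dependency is transitive. A predicate is *looping* if it depends on itself. A *component* is a strongly connected component of the dependency graph.

### 2.2 Defeasible Inference

For a tag $d$, a rule instance is *$d$-applicable* if $+d\,a$ has been inferred for all its body literals $a$. It is *$d$-discarded* if $-d\,a$ has been inferred for one of them. The consequences of a theory in $DL(\partial)$ form the least set closed under the following rules [2].

- Infer $+\Delta q$ if $q\in F$ or some rule in $R_s[q]$ is $\Delta$-applicable.
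- Infer $-\Delta q$ if $q\notin F$ and every rule in $R_s[q]$ is $\Delta$-discarded.
- Infer $+\partial q$ if $+\Delta q$, or if all of the following hold: (2.1) some rule in $R_{sd}[q]$ is $\partial$-applicable; (2.2) $-\Delta{\sim}q$; (2.3) each rule in $R[{\sim}q]$ is $\partial$-discarded or is inferior to a $\partial$-applicable rule in $R_{sd}[q]$.
- Infer $-\partial q$ if $-\Delta q$ and one of the following holds: (2.1) every rule in $R_{sd}[q]$ is $\partial$-discarded; (2.2) $+\Delta{\sim}q$; (2.3) some rule in $R[{\sim}q]$ is $\partial$-applicable, and every rule in $R_{sd}[q]$ superior to it is $\partial$-discarded.

No theory has both $+d\,q$ and $-d\,q$ as consequences [4]. A theory is *$d$-decisive* if it has one of them for every ground literal $q$.

The logic $DL(\partial_{||})$ [12] closes under $+\Delta$, then under $+\lambda$, and then under $+\partial_{||}$.

- Infer $+\lambda q$ if $+\Delta q$, or if some rule in $R_{sd}[q]$ is $\lambda$-applicable and $+\Delta{\sim}q$ was not inferred.
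- Infer $+\partial_{||}q$ if $+\Delta q$, or if all of the following hold: some rule in $R_{sd}[q]$ is $\partial_{||}$-applicable; $+\Delta{\sim}q$ was not inferred; each $\lambda$-applicable rule in $R[{\sim}q]$ is inferior to a $\partial_{||}$-applicable rule in $R_{sd}[q]$.

### 2.3 Plans

A *plan* of *length* $m$ is a sequence of rule bases $\mathcal R_1,\dots,\mathcal R_m$. Given a fact base $F_0$, its $i$th *run* produces
$$F_i=\{q \mid (F_{i-1},\mathcal R_i)\vdash+\partial_{||}q\}.$$
Results are read from designated predicates in $F_m$. A plan may use auxiliary predicates, which do not occur in $F_0$. It has *width* $k$ if each rule has at most $k$ variables and each predicate has arity at most $k$. It has *size* $s$ if each rule base has at most $s$ rules and at most $s$ predicates.

A *program* means a constant-free stratified Datalog program. It is a sequence of *strata*, each a finite set of rules defining new predicates. The body of a rule consists of *premises*, which are atoms of its own stratum, and *side conditions*, which are atoms $a$ or tests $\mathit{not}\ a$ on the input and earlier strata. The strata are evaluated in turn to their least fixed points, with variables ranging over the constants of the input. Width is defined as for plans. A fact base supplies separate input relations for $p$ and $\neg p$. Every first-order definable relation is computed by some program.

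Plans and programs simulate each other. The first part below is a simple form of the compilation of defeasible theories to Datalog with negation, studied in [11].

**Lemma 1.**

1. *A plan of length $m$, width $k$ and size $s$ is simulated by a program of width $k$ with $3m$ strata, each defining at most $4s$ predicates.*
2. *A program of width $k$ with $m$ strata, each containing at most $s$ rules and mentioning at most $s$ predicates, is simulated by a plan of length $m$, width $k$ and size $3s$.*

*Proof.* 1. Each run becomes three strata, one for each of $+\Delta$, $+\lambda$ and $+\partial_{||}$. Each has a relation for every signed predicate. The first two inference rules translate directly. In the second stratum we also define, for each rule $r$, the relation $\mathit{threat}_r$ holding the head arguments of its $\lambda$-applicable instances. In the third we define $\mathit{app}_r$ likewise for $\partial_{||}$-applicable instances, and add
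$$\mathit{ok}_r(\bar X)\leftarrow \mathit{not}\ \mathit{threat}_r(\bar X)\qquad\qquad \mathit{ok}_r(\bar X)\leftarrow \mathit{app}_t(\bar X),$$
the latter for each strict or defeasible $t>r$ whose head has the same predicate and the opposite sign. The last condition of $+\partial_{||}$ is now a finite conjunction of $\mathit{ok}$ atoms.

2. Each stratum becomes one run. For each relation $a$ tested with $\mathit{not}$, take a new predicate $\bar a$ and the rules $\Rightarrow\bar a(\bar X)$ and $a(\bar X)\leadsto\neg\bar a(\bar X)$. This run has no rules for $a$, so $\bar a$ receives the complement of $a$. Add the rules of the stratum as defeasible rules, with $\bar a$ in place of $\mathit{not}\ a$. They are unopposed, so the run computes their least fixed point. ∎

If an implementation requires range-restricted rules, one further run can collect the constants in a unary predicate, which then guards every variable.

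## 3 Decisiveness

A hierarchical theory is always decisive [10], but one looping rule can make decisiveness depend on the facts. Let $\mathcal L$ be the rule base
$$
\begin{array}{lrcl}
r_1:& e(X,Y,Z),\ p(Y),\ p(Z)&\rightarrow& p(X)\\
r_2:& p(X)&\Rightarrow&\neg q\\
r_3:& &\Rightarrow& q
\end{array}
$$
with no superiority. Its only looping predicate is $p$, and its only conflicted predicate is $q$.

A *knot* in a fact base is a non-empty set $P$ of constants such that every $x\in P$ has a fact $e(x,y,z)$ with $y,z\in P$.

**Lemma 2.** *Let $F$ consist of unnegated $e$ facts. Then $(F,\mathcal L)\vdash+\partial_{||}q$, and the following are equivalent:*

- *$F$ has no knot;*
- *$(F,\mathcal L)$ is $\Delta$-decisive;*
- *$(F,\mathcal L)$ is $\partial$-decisive;*
- *$(F,\mathcal L)\vdash+\partial q$.*

*Proof.* No atom $p(x)$ is inferred with a positive tag. Hence no instance of $r_2$ is $\lambda$-applicable, and $+\partial_{||}q$ follows. The constants $x$ for which $-\Delta p(x)$ is not inferred form the union of all knots, and the same holds for $-\partial p(x)$.

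If there is no knot, all instances of $r_2$ are discarded. We obtain $+\partial q$ and $-\partial\neg q$, and every literal is decided for both tags. If $x$ lies in a knot, then $p(x)$ is undecided for both tags. The instance of $r_2$ for $x$ is then never discarded, and it blocks $+\partial q$. ∎

Thus, for $\mathcal L$, testing decisiveness is the same as asking whether the answer given by $DL(\partial_{||})$ is right.

A knot makes the constraints $\{x>\min(y,z)\mid e(x,y,z)\in F\}$ unsatisfiable over the rationals, as we see by considering a member of least value. If there is no knot, the stages at which the atoms $p(x)$ fail provide a solution. This is the connection with [5].

## 4 $DL(\partial_{||})$ as a Subroutine

Over a finite domain, the atoms that do not fail finitely form a greatest fixed point [3]. We therefore begin by computing greatest fixed points.

A least fixed point can imitate $N$ stages of a greatest fixed point if it has a counter with $N$ values. We have no order from which to build a counter. However, the atoms that have already failed are ordered by the stage at which they did so, and pairs of them count much further. Comparing stages is a classical technique [13,8]. Here we use it to square the counter repeatedly.

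**Lemma 3.** *Fix a stratum $S$, and regard the relations in its side conditions as input. For $n\ge N\ge2$, the greatest fixed point of $S$ on inputs with at most $n$ constants is computed by a program of width $O(1)$ with $O(1+\log\log_N n)$ strata, each having $O(N)$ rules and predicates. The implied constants depend only on $S$.*

*Proof.* Let $\Gamma^0$ be the set of all ground atoms of $S$. Let $\Gamma^{i+1}$ be the set of heads of instances with true side conditions and with all premises in $\Gamma^i$. These sets decrease, and first reach the greatest fixed point at some stage $\tau\le n^{O(1)}$. Let $|\alpha|$ be the largest $i$ with $\alpha\in\Gamma^i$, or $\infty$ if there is no largest. The finite values of $|\alpha|$ are exactly $0,\dots,\tau-1$. Define
$$D_M=\{\alpha : |\alpha|<M\},\qquad\qquad \alpha\prec_M\beta\iff|\alpha|<M\text{ and }|\alpha|<|\beta|.$$
We represent a relation on atoms by one relation on constants for each choice of predicates. Observe that
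$$\alpha\in D_M\iff\exists i\in[1,M]\ \ \alpha\notin\Gamma^i,\qquad \alpha\prec_M\beta\iff\exists i\in[1,M]\ \ (\alpha\notin\Gamma^i\wedge\beta\in\Gamma^i).\tag{1}$$
One stratum containing $N$ copies of $S$ computes $\Gamma^1,\dots,\Gamma^N$. A second computes $D_N$ and $\prec_N$ by (1).

We now give a program, independent of $M$, that obtains $D_{M^2}$ and $\prec_{M^2}$ from $D_M$ and $\prec_M$. Put $M'=\min(M,\tau)$, and give a pair $t=(\alpha,\beta)\in D_M\times D_M$ the value $M'|\alpha|+|\beta|+1$. The values that occur are $1,\dots,M'^2$, and they are compared lexicographically using $\prec_M$. Hence we can give first-order definitions of $\mathit{first}(t)$, saying that $t$ has value 1, and $\mathit{next}(t,t')$, saying that the value of $t'$ is one more than that of $t$.

For each rule $\gamma\leftarrow\sigma,\gamma_1,\dots,\gamma_r$ of $S$, where $\sigma$ lists the side conditions, take the rules
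$$
\begin{array}{l}
\mathit{live}(\gamma,t)\leftarrow \mathit{first}(t),\ \sigma\\
\mathit{live}(\gamma,t')\leftarrow \mathit{next}(t,t'),\ \sigma,\ \mathit{live}(\gamma_1,t),\dots,\mathit{live}(\gamma_r,t).
\end{array}
$$
By induction on the value $i$ of $t$, their least fixed point contains $\mathit{live}(\gamma,t)$ iff $\gamma\in\Gamma^i$. Quantifying over $t$ in (1) gives $D_{M'^2}$ and $\prec_{M'^2}$. These equal $D_{M^2}$ and $\prec_{M^2}$, because either $M'=M$ or both squares are at least $\tau$.

After $j$ repetitions we have $D_M$ for $M=N^{2^j}$. Once $M\ge\tau$, its complement is the greatest fixed point. ∎

**Theorem 1.** *Let $\mathcal R$ be a rule base in which no predicate is both conflicted and looping. There are constants $k_0$, $s_0$ and $C$ with the following property. Whenever $n\ge s\ge s_0$, some plan of width $k_0$, size $s$ and length at most $C(1+\log\log_s n)$ computes all $\pm\Delta$ and $\pm\partial$ consequences of $(F,\mathcal R)$, and tests $\Delta$- and $\partial$-decisiveness, for every $F$ over the predicates of $\mathcal R$ with at most $n$ constants.*

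*For the tag $\Delta$ alone, this holds for every rule base.*

*Proof.* The $+\Delta$ consequences are the least fixed point of the stratum formed by the facts and strict rules. The $-\Delta$ consequences are the complement of its greatest fixed point.

We compute $\pm\partial$ one component at a time, in order of dependency. For a non-looping predicate, the inference rules are first-order conditions on relations already computed.

Consider a component of looping predicates. For each of its literals $q$, one of $R[q]$ and $R[{\sim}q]$ is empty. So clause (2.3) of $+\partial$ follows from clause (2.1), and clause (2.3) of $-\partial$ implies clause (2.1). Both clauses (2.3) may therefore be dropped. The $+\partial$ consequences in the component are then the least fixed point of a stratum.

The literals without a $-\partial$ consequence form the greatest set $U$ such that each $q\in U$ satisfies one of the following:

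- $-\Delta q$ is not a consequence;
- $+\Delta{\sim}q$ is not a consequence, and some rule in $R_{sd}[q]$ has its whole body in $U$.

Membership of $U$ is already known for earlier components, so this is the greatest fixed point of a stratum.

Decisiveness is a first-order condition on the results. In all, we have used a fixed number of first-order definitions, least fixed points and greatest fixed points. Apply Lemma 3 with $N$ a sufficiently small constant fraction of $s$, and then Lemma 1. For $s_0$ large enough we have $N\ge\max(2,\sqrt s)$, so $\log_Nn\le2\log_sn$. ∎

With $s=s_0$, the plan repeats a fixed stock of rule bases, up to renaming, $O(\log\log n)$ times. There is no need to know $n$ in advance, since squaring can stop when $D_M$ stops growing.

In two cases the iteration is unnecessary.

**Proposition 1.** *Let $\mathcal R$ be a rule base in which no predicate is both conflicted and looping. In each of the following cases, a single plan computes the $\pm\Delta$ and $\pm\partial$ consequences regardless of the number of constants:*

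1. *each rule has at most one body literal from the component of its head;*
2. *we consider only those $F$ for which $(F,\mathcal R)$ is $\Delta$-decisive and $\partial$-decisive.*

*Proof.* Only the greatest fixed points in the previous proof need attention.

1. Compute $-\Delta$ by components too. Then each rule of each stratum concerned has at most one premise. For every instance with true side conditions, draw an edge from its head to its premise, or to the head itself if there is no premise. The greatest fixed point consists of the atoms from which a cycle can be reached, and transitive closure finds them.

2. Each set of negative consequences is the complement of the corresponding positive set. ∎

The rule $r_1$ of $\mathcal L$ has two recursive literals, so it lies just outside the first case. In view of the second case, the next section shows that checking decisiveness can take more runs than exploiting it.

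## 5 Limits of $DL(\partial_{||})$ as a Subroutine

We now show that repeated squaring is optimal, up to a constant factor.

**Theorem 2.** *For every $k\ge3$ there is a constant $c$ with the following property. For all $s\ge2$ and $m\ge1$ there are two sets of $e$ facts, each with at most $s^{c^m}$ constants, such that:*

- *one has a knot and the other does not;*
- *every program of width $k$ with at most $m$ strata, each defining at most $s$ predicates, derives the same nullary atoms from both.*

The fact bases are built from nested blocks. Some blocks contain a part that can support itself forever. Others contain only a long, finite imitation of such a part. Blocks of one level act as switches for the connections in a block of the next level. We will show that $j$ strata cannot tell the two kinds of block apart at level $j$.

It is convenient to work first with infinite sets of facts. Programs have the same semantics there, and derivations are still finite.

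### 5.1 The Fact Bases

Fix $k$, $s$ and $m$. In Sections 5.1–5.3, all programs satisfy the bounds in Theorem 2. Put
$$K=3k,\qquad \ell=2K+1,\qquad Q_1=s\,(3m+3)^k\,(2K\ell^2)^{K(m+1)}.$$
For $j=1,\dots,m$ in turn, define
$$T_{j,0}=0,\qquad T_{j,i+1}=T_{j,i}+\ell+\ell\,Q_j\,(T_{j,i}+\ell^2)^K,$$
$$N_j=T_{j,K+1},\qquad Q_{j+1}=Q_j\,(N_j+2)^K.$$
There are $c_1$ and $c_2$, depending only on $k$, with $Q_1\le s^{c_1m}$ and $Q_{j+1}\le Q_j^{c_2}$. Hence, for some $c$ depending only on $k$,
$$Q_{m+1}\le s^{c^m}.\tag{2}$$

A *position* is a point $u$ of the torus $\mathbb Z_\ell\times\mathbb Z_\ell$. Its *successors* are $u+(1,0)$, in the same row, and $u+(0,1)$, in the same column.

A *block of level $j$* has a *root*, and has one *vertex* for each choice of a position, a *rank*, and a *copy number* in $\{0,1,2,\dots\}$. The ranks are $0,\dots,N_j,\infty$ if $j\ge1$. At level 0 the only rank is $\infty$. If $j\ge1$, the block also has a *fork* $\phi=(x,y,z)$ for each triple of its vertices with positions of the form $u$, $u+(1,0)$, $u+(0,1)$. Each fork $\phi$ *carries* its own block of level $j-1$, with root $w_\phi$.

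Start from one *top* block of level $m$, with root $o$. Let $\Omega$ be the set of all the resulting roots, vertices and forks. These are our constants, and the facts are
$$
\begin{array}{ll}
e(w,x,x)&\text{for each vertex }x\text{, where }w\text{ is the root of its block,}\\
e(x,\phi,w_\phi)\text{ and }e(\phi,y,z)&\text{for each fork }\phi=(x,y,z),\\
e(x,o,o)&\text{for each vertex }x\text{ of level }0.
\end{array}
$$
We identify a set $A\subseteq\Omega$ with the input whose constants are $A$ and whose facts are those with all arguments in $A$.

A vertex *uses* itself. A fork, and every constant at any depth beneath it, *uses* the three vertices of the fork. So $k$ constants use at most $K$ vertices of each level.

A fork $(x,y,z)$ is *good* if its three ranks are all $\infty$, or if they are all finite and $y$ or $z$ has smaller rank than $x$. A block is *bad* if it is the top block or is carried by a fork that is not good. A vertex is *illegal* if it has rank $\infty$ and its block is bad. For $-1\le j\le m$, let
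$$A_j=\{a\in\Omega\mid a\text{ uses no illegal vertex of level at most }j\}.$$
Thus $\Omega=A_{-1}\supseteq A_0\supseteq\dots\supseteq A_m$. Let $A^\circ$ consist of the constants of $A$ that use only vertices with copy number less than $K$.

The two fact bases of Theorem 2 are $A_{m-1}^\circ$ and $A_m^\circ$. In both, every constant occurs in a fact. A constant is specified by its level, its kind (root, vertex or fork), and the positions, ranks and copy numbers of at most three vertices per level. So both have at most $Q_{m+1}$ constants.

**Lemma 4.** *$A_{m-1}^\circ$ has a knot, and $A_m^\circ$ does not.*

*Proof.* Consider the constants that use only vertices of rank $\infty$ and copy number 0. Every fork above such a constant is good, so they lie in $A^\circ_{m-1}$. Inspection of the facts shows that they form a knot.

Now suppose that $P$ is a knot in $A_m^\circ$. We show by induction on the level that $P$ contains no vertex of a bad block, and hence no root of one. Illegal vertices are absent, which settles level 0. At a higher level, suppose that $P$ meets the vertices of a bad block, and choose such a vertex $x$ of least rank. This rank is finite. For some fork $\phi=(x,y,z)$ we have $\phi,w_\phi\in P$, and so $y,z\in P$. By the choice of $x$, the fork is not good. Then $w_\phi$ is the root of a bad block, contrary to the induction hypothesis.

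In particular $o\notin P$, so $P$ contains no vertex of level 0. If $P$ contains no vertex of level $i$, then it contains no root or fork of level $i$, and hence no vertex of level $i+1$. Thus $P$ is empty, a contradiction. ∎

A *move at level $j$* permutes the vertices within each block of level $j$, preserving positions. Forks are permuted accordingly, each taking everything beneath it along unchanged. All other constants are fixed. A move is an automorphism of $\Omega$. It preserves ranks and copy numbers at other levels. It fixes a constant whenever it fixes the level-$j$ vertices which that constant uses.

Let $G_j$ be the group generated by all moves at levels above $j$ and the rank-preserving moves at levels up to $j$. Whether a vertex of level $i$ is illegal depends only on ranks at levels $i$ and $i+1$. Hence $G_j$ preserves $A_{j-1}$, and $G_m$ also preserves $A_m$.

**Lemma 5.** *Let $1\le j\le m$, let $\bar a$ be a tuple of at most $k$ constants, and let $H$ be the subgroup of $G_j$ fixing $\bar a$. Let $W$ be a non-empty finite set. Among the atoms of one stratum, those whose arguments use only level-$j$ vertices with ranks in $W$ fall into at most $Q_j|W|^K$ orbits under $H$.*

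*Proof.* Describe a tuple by giving the level and kind of each entry and, for each level, the following information about the list of vertices its entries use: their positions, which of them are equal, and, if the level is at most $j$, their ranks.

Tuples with the same description lie in the same orbit of $G_j$. To see this, match their vertices from level $m$ downwards. Once the levels above $i$ are matched, corresponding vertices of level $i$ lie in the same block. A move at level $i$ then matches them, and it can be chosen to preserve ranks if $i\le j$.

It remains to count predicates $p$ together with descriptions of $(\bar a,\bar b)$, for atoms $p(\bar b)$. There are at most $s$ predicates and $(3m+3)^k$ choices of levels and kinds. At each level, $\bar b$ contributes at most $K$ vertices to a list of at most $2K$. Each has $\ell^2$ possible positions and at most $2K$ possible places of first occurrence in the list. Each has $N_i+2$ possible ranks at a level $1\le i<j$, and at most $|W|$ at level $j$. The product is $Q_j|W|^K$. ∎

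### 5.2 Repairing a Derivation

Fix a stratum and a set of ground instances of its rules over $\Omega$, called *steps*. A *derivation* is a finite tree of steps in which the premises of each step are the heads of its children. It derives the head of its root. It *lies in* $A$ if all constants of all its steps do. Its *height* is the number of nodes on a longest branch.

The next lemma is the core of the argument. Two familiar ideas appear in its proof: pumping of derivation trees [1], and the escape of a robber from a few cops on a grid, as in the game for tree-width [14]. The additional difficulty is that the arguments of the derived atom may themselves use vertices of very large rank, and must stay fixed.

**Lemma 6.** *Let $1\le j\le m$, and suppose that the set of steps is invariant under $G_{j-1}$. If an atom $\alpha$ with arguments in $A_j$ has a derivation in $A_{j-1}$, then it has a derivation in $A_j$.*

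*Proof.* Vertices, forks and blocks are of level $j$ unless stated otherwise. The *anchors* are the vertices used by the arguments of $\alpha$. There are at most $K$, and none is illegal. A block is *exempt* if it contains an anchor of rank $\infty$. An exempt block is not bad.

A constant *needs* a fork $\phi$ if it uses a vertex of rank $\infty$ in the level-$(j-1)$ block carried by $\phi$. It then also uses the three vertices of $\phi$. A constant of $A_{j-2}$ lies in $A_{j-1}$ iff the fork it needs, if any, is good. It lies in $A_j$ iff, in addition, it uses no illegal vertex of level $j$. We call a fork *needed* if some constant of the current derivation needs it.

Suppose that we assign new ranks to the finitely many vertices used in a derivation of $\alpha$ in $A_{j-2}$, leaving the ranks of anchors unchanged. Since there are infinitely many copies, some move at level $j$ fixes the anchors and realizes these ranks. This move belongs to $G_{j-1}$. So the image is again a derivation of $\alpha$ in $A_{j-2}$, and its needed forks are the images of the old ones. We may therefore change the ranks of non-anchors freely. Our aim is to make all needed forks good while using rank $\infty$ only in exempt blocks.

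A position is *safe* if its row or its column contains no position of an anchor. A vertex is safe if its position is. In particular, anchors are unsafe. A walk along successors through unsafe positions stays within $K$ rows and $K$ columns. As $\ell>K$, it takes fewer than $K$ steps in each direction. Let $\eta(x)$ be the largest number of positions on such a walk starting from the position of $x$, with $\eta(x)=0$ if $x$ is safe. Then $\eta(x)<\ell$, and
$$\eta(y),\eta(z)<\eta(x)\quad\text{for every fork }(x,y,z)\text{ with }x\text{ unsafe}.\tag{3}$$

One of the $K+1$ intervals $(T_{j,i},T_{j,i+1}]$, for $0\le i\le K$, contains no rank of an anchor. Call it $(T,T']$, and put
$$h=Q_j(T+\ell^2)^K,\qquad\qquad\mu=T+\ell h=T'-\ell.$$
We transform the given derivation in four stages.

*Stage 1: use few ranks.* Let $f(x)$ be the present rank of $x$. Define its new rank $f'(x)$ by cases.

- (i) If $f(x)\le T$, or if $f(x)=\infty$ and the block of $x$ is exempt, put $f'(x)=f(x)$.
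- (ii) If $x$ is unsafe, $f(x)$ is finite, and some anchor has rank in $(T,f(x)]$, let $b(x)$ be the largest such rank. Put $f'(x)=\min(f(x),\,b(x)+\eta(x))$.
- (iii) Otherwise put $f'(x)=\mu+\eta(x)$.

Anchors keep their ranks. Case (iii) gives ranks in $[\mu,T')$, and case (ii) gives ranks in $(T',N_j]$. Let $W$ consist of $0,\dots,T$, of $\infty$, and of the numbers $b+i$, where $0\le i<\ell$ and $b$ is $\mu$ or a finite rank of an anchor. Then
$$|W|\le T+2+(K+1)\ell\le T+\ell^2.$$

Call a constant of $A_{j-2}$ *tame* if it satisfies the following conditions.

- (a) Each vertex it uses has rank in $W$. If that rank is $\infty$, the block of the vertex is exempt. If it is finite and greater than $T$, then it equals $\mu$ iff the vertex is safe.
- (b) The fork $(x,y,z)$ that it needs, if any, is either good or has three finite ranks with $x$ of rank $\mu$.

We claim that every constant of the new derivation is tame. Condition (a) is immediate. For (b), take a needed fork $(x,y,z)$, which was good before the change.

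Suppose that its ranks were infinite. If its block is exempt, they are unchanged. If not, all three vertices fall under (iii). Then either $x$ is safe and has rank $\mu$, or the fork is good by (3).

Suppose instead that its ranks were finite, and say $f(y)<f(x)$, the case of $z$ being the same. The new ranks are finite.

- If $x$ falls under (i), so does $y$, and the fork remains good.
- If $x$ falls under (iii) and is safe, its new rank is $\mu$.
- If $x$ falls under (iii) and is unsafe, no anchor has rank in $(T,f(x)]$. So $y$ falls under (i) or (iii), and $f'(y)<f'(x)$ by (3).
- If $x$ falls under (ii) and $y$ does not, then $f'(y)<T'<f'(x)$.
- If both fall under (ii), then $f(y)<f(x)$ and $b(y)+\eta(y)<b(x)+\eta(x)$. So $f'(y)<f'(x)$.

This proves the claim. Call a derivation tame if all its constants are.

*Stage 2: reduce the height.* Let $H$ be the subgroup of $G_j$ fixing the arguments of $\alpha$. It fixes the anchors, so it preserves tameness. Since $H\subseteq G_{j-1}$, it also preserves steps. Hence, for each $i$, the atoms with a tame derivation of height at most $i$ form a union of $H$-orbits. These sets increase with $i$, and are constant once two consecutive ones are equal. By Lemma 5 there are at most $Q_j|W|^K\le h$ orbits to add. So $\alpha$ has a tame derivation of height at most $h$.

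*Stage 3: separate the subtrees.* The *bag* $B_t$ of a node $t$ consists of the anchors and the vertices used by the constants of its step. Thus $|B_t|\le2K<\ell$. Let $B_t^-$ be the bag of the parent of $t$, or the set of anchors if $t$ is the root. A vertex *occurs* at $t$ if it belongs to $B_t$.

Visit the non-root nodes from the top down. At $t$, apply a rank-preserving move at level $j$ to the whole subtree at $t$. Choose it to fix the anchors and the vertices used by the head of $t$, and to send all other vertices occurring in the subtree to fresh copies. This preserves the head of $t$, the height and tameness. Afterwards, any vertex occurring both inside and outside that subtree belongs to $B_t^-$. Later visits preserve this property, because each introduces its fresh copies wholly inside or wholly outside the subtree.

Let $U_t$ be the set of vertices that occur in the subtree at $t$ but are not in $B_t^-$. The three vertices of a needed fork share a bag, so:

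- (c) If $x\in U_t$ and $(x,y,z)$ is needed, then $y,z\in U_t\cup B_t^-$.
- (d) Every vertex of $U_t\setminus B_t$ lies in $U_{t'}$ for some child $t'$ of $t$.

*Stage 4: make the needed forks good.* Let $Z_0$ be the set of safe vertices of finite rank that occur in the derivation. Let $Z_{i+1}$ consist of those $x\in Z_i$ having a needed fork $(x,y,z)$ in which each of $y$ and $z$ is either unsafe or in $Z_i$. Say that a row or column *avoids* a set of vertices if it contains none of their positions.

We claim that if the subtree at $t$ has height $g$, and $x\in U_t$ has a row or column avoiding $B_t^-$, then $x\notin Z_{\ell g}$.

The proof is by induction on $g$. Suppose that $x\in Z_{\ell g}$ and, by symmetry, that its row avoids $B_t^-$. All positions in this row are safe, because $B_t^-$ contains the anchors. Following needed forks along the row, we obtain vertices $x=x_0,x_1,\dots,x_{\ell-1}$ at consecutive positions, with $x_i\in Z_{\ell g-i}$. By (c), they all lie in $U_t$. They meet all $\ell$ columns, so the column of some $x_i$ avoids $B_t$. By (d), $x_i\in U_{t'}$ for a child $t'$. If $g=1$ this is already impossible. Otherwise $B_{t'}^-=B_t$ and $x_i\in Z_{\ell(g-1)}$, which contradicts the induction hypothesis for $t'$. This proves the claim.

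At the root, the claim applies to every member of $Z_0$, so $Z_{\ell h}=\emptyset$. For $x\in Z_0$, let $\rho(x)<\ell h$ be the largest $i$ with $x\in Z_i$. By (a), every occurring vertex $x$ of rank $\mu$ belongs to $Z_0$, and so is not an anchor. Give it the new rank $T+1+\rho(x)$, which is at most $\mu$.

Consider a needed fork $(x,y,z)$. If $x$ did not have rank $\mu$, the fork was good. It remains good, since $x$ keeps its rank and we have only lowered finite ranks. If $x$ had rank $\mu$, all three ranks are finite by (b). Since $x\notin Z_{\rho(x)+1}$, one of the other two vertices, say $y$, is safe and has $\rho(y)<\rho(x)$. By (a), the rank of $y$ was either at most $T$ or equal to $\mu$. In both cases its new rank is less than that of $x$.

All needed forks are now good, and rank $\infty$ is used only in exempt blocks. Hence the derivation lies in $A_j$. ∎

### 5.3 Counting Runs

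Two inputs $A'\subseteq A$ *agree* on a stratum if each of its atoms with arguments in $A'$ has the same truth value in both. We count the input relations as stratum 0.

**Lemma 7.** *For $0\le i\le j\le m$, the inputs $A_j$ and $A_{j-1}$ agree on stratum $i$.*

*Proof.* We use induction on $j$ and, within it, on $i$. The case $i=0$ is immediate. Let $1\le i\le j$. By the two induction hypotheses, $A_j$, $A_{j-1}$ and $A_{j-2}$ agree on all strata before $i$.

Take as steps those instances over $A_{j-2}$ of the rules of stratum $i$ whose side conditions hold in $A_{j-2}$. This set is invariant under $G_{j-1}$, which acts by automorphisms on $A_{j-2}$. For $A=A_j$ or $A=A_{j-1}$, an atom of stratum $i$ is true in $A$ iff it has a derivation lying in $A$. One direction of agreement follows from $A_j\subseteq A_{j-1}$, and the other is Lemma 6. ∎

**Lemma 8.** *If $A$ is $A_{m-1}$ or $A_m$, then $A^\circ$ and $A$ agree on every stratum.*

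*Proof.* Any $k$ constants of $A$ can be mapped into $A^\circ$ by an element of $G_m$ that fixes those among them already in $A^\circ$. Indeed, they use at most $K$ vertices of each level. So, level by level, each used vertex with copy number at least $K$ can be exchanged with an unused copy whose number is less than $K$.

Now use induction on the stratum. A derivation in $A^\circ$ is also one in $A$. For the converse we use a further induction on height. Given a derivation in $A$ of an atom over $A^\circ$, apply an element of $G_m$ that fixes the atom and brings the root step into $A^\circ$. The premises of that step are now atoms over $A^\circ$ with shorter derivations in $A$. So they hold in $A^\circ$, and hence so does the head. ∎

*Proof of Theorem 2.* By Lemmas 7 and 8, the inputs $A^\circ_{m-1}$, $A_{m-1}$, $A_m$ and $A_m^\circ$ yield the same nullary atoms. Lemma 4 and inequality (2) give the remaining assertions. ∎

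A fixed program satisfies the bounds of Theorem 2 for some $k$, $s$ and $m$. We thus obtain the promised strengthening of [5] and [7].

**Corollary 1.** *No stratified Datalog program decides, on all finite inputs, whether there is a knot. Equivalently, none decides satisfiability of constraints $x>\min(y,z)$. In particular, none computes the finite failure set of the rule $p(X)\leftarrow e(X,Y,Z),p(Y),p(Z)$.*

Finally we return to defeasible logic. Let $k_0\ge3$ and $s_0\ge2$ be constants as in Theorem 1 for the rule base $\mathcal L$.

**Theorem 3.** *Fix $k\ge k_0$, and let $n\ge s\ge s_0$. Consider any one of the following questions about $(F,\mathcal L)$: whether it is $\Delta$-decisive, whether it is $\partial$-decisive, and whether it has the consequence $+\partial q$. The least length of a plan of width $k$ and size $s$ that answers the question, in a nullary predicate, for every $F$ with at most $n$ constants is*
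$$\Theta(1+\log\log_s n),$$
*where the implied constants depend only on $k$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take such a plan, of length $m\ge1$. By Lemma 1, it is simulated by a program with $3m$ strata, each defining at most $4s$ predicates. By Lemma 2, this program detects knots in all sets of $e$ facts with at most $n$ constants. Theorem 2 then gives
$$n<(4s)^{c^{3m}}\le s^{3c^{3m}}.$$
Hence $\log\log_sn=O(m)$. ∎

The two fact bases in Theorem 2 depend only on $k$, $s$ and $m$. So the lower bound also holds if a controller chooses each rule base, and decides when to stop, by inspecting the nullary conclusions obtained so far. The controller makes the same choices on both fact bases.

## 6 Conclusion

When no predicate is both conflicted and looping, $DL(\partial_{||})$ can recover the proofs of failure that it was designed to omit, and can test the decisiveness that justifies its use as an approximation. With rule bases of bounded width and size, the worst-case number of runs grows as $\log\log n$. One rule with two recursive literals is enough to force this growth.

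Two limits of these results should be kept in mind. First, we have counted runs, and have not measured the work within a run. The counters in Lemma 3 raise the arity of predicates, which may be expensive. Second, the lower bound concerns unordered constants. If an implementation exposes a linear order, then tuples of constants provide a sufficiently long counter at once.

Questions left open include:

- the number of runs needed when the width of the plan may not exceed that of the original rules;
- whether squaring can be combined with small intermediate relations;
- whether some rule base needs a number of runs that is unbounded but grows more slowly than $\log\log n$.

## References

1. Afrati, F., Cosmadakis, S.S., Yannakakis, M.: On Datalog vs. polynomial time. J. Comput. Syst. Sci. 51 (1995)
2. Antoniou, G., Billington, D., Governatori, G., Maher, M.J.: Representation results for defeasible logic. ACM Trans. Comput. Log. 2(2) (2001)
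3. Apt, K.R., van Emden, M.H.: Contributions to the theory of logic programming. J. ACM 29(3) (1982)
4. Billington, D., Antoniou, G., Governatori, G., Maher, M.J.: An inclusion theorem for defeasible logics. ACM Trans. Comput. Log. 12(1) (2010)
5. Bodirsky, M., Kára, J.: A fast algorithm and Datalog inexpressibility for temporal reasoning. ACM Trans. Comput. Log. 11(3) (2010)
6. Bodirsky, M., Rydval, J.: On the descriptive complexity of temporal constraint satisfaction problems. arXiv:2002.09451
7. Dawar, A., Kreutzer, S.: On Datalog vs. LFP. In: Proc. ICALP (2008)
8. Immerman, N.: Relational queries computable in polynomial time. Information and Control 68 (1986)
9. Kolaitis, P.G.: The expressive power of stratified logic programs. Information and Computation 90(1) (1991)
10. Maher, M.J.: Approximating defeasible logics to improve scalability. arXiv preprint (August 2021)
11. Maher, M.J.: Defeasible reasoning via Datalog¬. Theory Pract. Log. Program. 23 (2023)
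12. Maher, M.J., Tachmazidis, I., Antoniou, G., Wade, S., Cheng, L.: Rethinking defeasible reasoning: A scalable approach. Theory Pract. Log. Program. 20(4) (2020)
13. Moschovakis, Y.N.: Elementary Induction on Abstract Structures. North-Holland (1974)
14. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Comb. Theory, Ser. B 58(1) (1993)
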